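# How Small Can a Poisson-Algebraic Scan Be? Sharp state bounds for composing polynomial Hamiltonian flows

Claude

*Autonomous unpublished manuscript*

## Abstract

The Poisson-Algebraic Parallel Scan (PAPS) composes polynomial Hamiltonian flows by a prefix scan over coefficient tables of fixed size. We determine how large such a table must be. Consider $M$ steps over a horizon $1\le T\le M$ in $\mathbb R^{2n}$, with generators of degree at most $r$, where $r\ge3$, and coefficient norm at most one. The smallest continuous associative scan that tracks every trajectory confined to the unit cube, to accuracy $\delta\le1/4$, has dimension

$$\Theta\big(\min\{M,\;T(T+\log(1/\delta))^{2n}\}\big),$$

with constants depending only on $n$ and $r$. At a fixed step size and long horizons, storing all the generators is therefore optimal up to a constant factor. The lower bound uses cubic generators and a single initial condition, and it allows any readout. For a fixed horizon, the same construction gives the sharp metric entropy of confined walks and, for large $M$, their minimax regression rate.

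## 1 INTRODUCTION

A sequential integrator carries $2n$ numbers from one step to the next. A parallel scan (Blelloch, 1990) must summarize a block of steps before it knows the state entering that block. The paper *Poisson-Algebraic Parallel Scan: A fast symplectic framework for neural Hamiltonians* (PAPS) proposes that polynomial generators make these summaries small. It places their flows in a Lie group whose dimension does not depend on the number of steps. It also gives a generalization bound that grows like $\sqrt M$.

Two questions remain. First, Poisson brackets raise degrees, so a table of fixed size discards information. Could a better algebra, or an operator of another kind, avoid this loss? Second, how does the statistical complexity of a polynomial walk really depend on $M$? Our contributions answer both.

**(1) The Optimal Size of a Scan.** We prove matching worst-case bounds on the dimension of a continuous scan, jointly in the step count, horizon and accuracy (Theorems 4.1 and 4.2).

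**(2) The Statistical Complexity of a Walk.** For a fixed horizon and confined trajectories, we determine the metric entropy, remove $M$ from the generalization gap, and find the minimax rate for large $M$ (Proposition 4.3).

We first fix notation. Put $d=2n$, $z=(q,p)$ and $Q=[-1,1]^d$. We write $|\cdot|$ for the maximum norm, $|\cdot|_1$ for the $\ell^1$ norm, and $\Delta_\rho$ for the open complex polydisc of radius $\rho$. A Hamiltonian $h$ has vector field $X_h=J\nabla h$ and time-one flow $\Phi_h$. Let $\|h\|$ be the sum of the absolute values of its coefficients, and let $\mathcal B_r$ be the set of real polynomials of degree at most $r$ with $\|h\|\le1$. Throughout,

$$r\ge3,\quad 1\le T\le M,\quad \epsilon=T/M,\quad 0<\delta\le\tfrac14,\quad L=\log(1/\delta),\quad \Lambda=T+L .$$

Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $n$ and $r$.

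**Problem Formulation: Scanning a Polynomial Walk.** A dictionary $\mathbf g\in\mathcal B_r^M$ defines the walk

$$\mathcal W_{\mathbf g}(m)=\Phi_{\epsilon g_m}\circ\cdots\circ\Phi_{\epsilon g_1}.$$

The factors are exact flows, as in the proof of Theorem 4.1 of PAPS. We call $(z_0;g_1,\dots,g_m)$ *admissible* if its continuous-time trajectory stays in $Q$.

> **Definition 1.1** (Scan). A *scan of dimension $D\ge1$* consists of a set $S\subset\mathbb R^D$, a continuous associative operation $\oplus$ on $S$, continuous encoders $E_m:\mathcal B_r\to S$, and arbitrary readouts $R_m:S\times Q\to\mathbb R^d$, for $1\le m\le M$. It is *$\delta$-accurate* if all admissible data satisfy
> $$\big|R_m\big(E_1(g_1)\oplus\cdots\oplus E_m(g_m),z_0\big)-\mathcal W_{\mathbf g}(m)z_0\big|\le\delta .$$

This covers every Lie group, at the cost of a factor two in dimension from Whitney's embedding theorem. The assumption $r\ge3$ is needed, since the affine symplectic group scans quadratic generators exactly.

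## 2 CUBIC LOOPS OF HIGH COMPLEXITY

The lower bound requires many independent flow maps that can all be reached in bounded time. We measure that time as follows.

**Definition 2.1** (Words). A *word* is a composition $\Phi_{h_s}\circ\cdots\circ\Phi_{h_1}$ with *letters* $h_i$. When the letters depend on a parameter $u$, its *strength* is $\sum_i\sup_u\|h_i(u)\|$.

Splitting each letter into equal parts realizes a word of strength $\tau$ in at most $s+\tau/\epsilon$ steps. Unused steps are filled with the zero generator.

> **Proposition 2.2** (Cubic loops). *For each $k\ge k_0(n)$ there are $d_k\asymp k^d$ and words $V_u$, indexed by $u\in\mathbb C^{d_k}$ with $|u|\le1$, such that:*
>
> 1. *There are at most $Ck^d$ letters. They are homogeneous cubics, affine in $u$ and real for real $u$. The strength is at most $1/27$.*
> 2. *$V_0=\mathrm{id}$ on $\Delta_2$, and $\partial_sV_{su}|_{s=0}=X_{F_u}$. Here $F_u$ is linear in $u$, holomorphic on $\Delta_2$, and bounded there by $|u|_1$.*
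> 3. *For each cube $Q_0\subset Q$ there is $C_{Q_0}$ such that $\|F_u-\operatorname{mean}_{Q_0}F_u\|_{L^2(Q_0)}\ge e^{-C_{Q_0}k}|u|_1$.*

*Intuition.* If $k^d$ separate excursions share a bounded time budget, most have length $O(k^{-d})$. Their effect in degree $k$ is only $e^{-\Omega(k\log k)}$. We instead let the excursions share a tree of shears. Each level lowers the required degree by a fixed factor, so the short edges deep in the tree only have to produce low degrees. The logarithms of the losses then form a convergent series.

## 3 STACKING LOOPS BY PHASE MIXING

Repeating a loop gives no new first-order directions, because the parameters simply add. We separate successive loops by the flow of an anharmonic oscillator. Its frequency varies with the energy, which makes the contributions of different loops almost orthogonal.

> **Proposition 3.1** (Stacked loops). *There are $C_*$, $k_0$ and a compact set $\Omega$, depending only on $n$, with the following property. For integers $B\ge1$ and $k\ge k_0$, put $\rho=e^{-C_*(B+k)}$. There are a real normed space $\mathbb U$ of dimension at least $Bk^d/C_*$ and words $\Psi_{\mathbf u}$, indexed by $\mathbf u\in\mathbb U$ with $|\mathbf u|_1\le\rho$, such that:*
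>
> 1. *There are at most $C_*Bk^d$ letters, of degree at most three and affine in $\mathbf u$. The strength is at most $1/27+C_*(B-1)$.*
> 2. *All trajectories starting in $\Omega$ stay in $\{|z|\le1/(8d)\}$.*
> 3. *$\max_\Omega|\Psi_{\mathbf u}-\Psi_{\mathbf v}|\ge\rho\,|\mathbf u-\mathbf v|_1$.*

**Why do such small differences matter?** Earlier steps can move the trajectory to the point where two blocks differ. Later steps can magnify the difference by $e^{cT}$. The summary of a block knows nothing about either, so it must keep the two blocks apart.

## 4 THEORETICAL FINDINGS

> **Theorem 4.1** (Lower bound). *Every $\delta$-accurate scan satisfies*
> $$D\ge c\min\{M,\,T\Lambda^{2n}\}.$$
> *If continuity is dropped and $S$ is finite, then $\log|S|\ge c\Lambda\min\{M,T\Lambda^{2n}\}$.*
>
> *Both bounds hold even if accuracy is required only for $z_0=0$, $m=M$ and generators in $\mathcal B_3$. When $M$ is a power of two, they also hold for a nonassociative $\oplus$ evaluated on the balanced binary tree.*

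> **Theorem 4.2** (Matching construction). *There is a $\delta$-accurate scan with $D\le C\min\{M,\,T\Lambda^{2n}\}$.*

The construction keeps one Taylor polynomial of degree $O(\Lambda)$ for each time interval of a fixed length. Theorem 4.1 shows that these polynomials cannot be merged into something substantially smaller.

For the statistical statement, put $Q'=[-\frac12,\frac12]^d$. Let $\mathcal F_M$ be the set of maps $\mathcal W_{\mathbf g}(M)|_{Q'}$ for which every $z_0\in Q'$ is admissible.

> **Proposition 4.3** (Entropy and generalization). *Fix $T$, and allow constants to depend on it.*
>
> 1. *For small $\delta$, the logarithm of the $\delta$-covering number of $\mathcal F_M$ in the supremum norm is $\Theta(L\min\{M,L^{2n}\})$.*
> 2. *For $N$ i.i.d. pairs in $Q'\times Q$ and the squared loss, with probability at least $1-\eta$,*
> $$\sup_{W\in\mathcal F_M}|\mathrm{Train}(W)-\mathrm{Test}(W)|\le C\sqrt{\log(2/\eta)/N}.$$
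> 3. *Suppose the inputs are uniform on $Q'$, the noise is standard Gaussian, $N$ is large and $M\ge\log^{2n}N$. Then the minimax squared $L^2$ risk over $\mathcal F_M$ is $\Theta(N^{-1}\log^{2n}N)$.*

## 5 RELATED WORK

**Limits of Parallel Recurrences.** Kung (1976) limits the speedup in the exact evaluation of nonlinear rational recurrences. Gonzalez et al. (2025) relate Lyapunov exponents to the conditioning of iterative parallel solvers. Closest to our question, Heo et al. (2026) prove an error lower bound for a state-space layer with commuting generators, and upper bounds for stacks of layers. Theorem 4.1 makes no commutativity assumption. We know of no earlier matching state bounds for approximate scans of polynomial flows.

**Widths and Summaries.** The use of the Borsuk–Ulam theorem against continuous encoders follows DeVore, Howard and Micchelli (1989). Distinguishing blocks by their contexts is the classical syntactic monoid argument. Composition of truncated Taylor maps is standard in accelerator physics (Berz, 1999). Our dyadic state is a two-sided form of the binary counter used by Yau et al. (2025). Letting the degree depend on the block length removes that counter's logarithmic overhead.

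**Generation by Polynomial Flows.** Approximation and interpolation by shears or polynomial flows are well developed (Turaev, 2003; Cuchiero et al., 2020; Andrist et al., 2024). Proposition 2.2 adds bounded strength, a linear number of letters per direction, and conditioning $e^{-O(k)}$, all at once. Lemma A.1 is a quantitative form of Jordan's lemma on binary forms. Phase mixing is classical.

**Statistical Complexity.** Hanson and Raginsky (2024) bound the Rademacher complexity of controlled ODEs through Chen–Fliess series. The upper bounds in Proposition 4.3 are applications of classical estimates for analytic functions (Kolmogorov and Tikhomirov, 1959). The new part is that bounded cubic walks attain the entropy and minimax bounds.

## 6 CONSEQUENCES FOR PAPS

**Exactness.** The projected bracket in Definition 2.2 of PAPS is not a Lie bracket. On the triple $(p_1,\,q_1^r,\,q_1^2p_1)$ its Jacobiator is $r(r+1)q_1^r$. Theorem 4.1 shows that no repair can give an exact continuous scan of fixed size for all $M$. Once $M>CD$, accuracy $\delta$ forces

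$$T+\log(1/\delta)\le C(D/T)^{1/(2n)}.$$

At a fixed horizon, this is an error floor that smaller steps cannot remove. Even accuracy $1/4$ is limited to $T=O(D^{1/(2n+1)})$. At a fixed step size, the optimal dimension is $\Theta(M)$ as soon as $T\ge\epsilon^{-1/(2n)}$.

**Generalization.** For confined walks with a fixed horizon, the factor $\sqrt M$ in Proposition 4.3 of PAPS can be deleted.

**Scope.** These bounds are worst-case over dictionaries. They do not contradict the experiments in PAPS, where the coefficients are learned for particular systems. Methods that revisit the generators, or that read all prefix summaries in a further sequential pass, lie outside Definition 1.1.

## 7 CONCLUSION

For bounded generators and confined trajectories, the optimal continuous scan has dimension $\Theta(\min\{M,T\Lambda^{2n}\})$, and cubic generators already force this size. Our optimal scan is a semigroup that uses the step index, and its readout composes $O(\Lambda)$ polynomial maps. Whether a Lie group with a step-independent encoder attains the same dimension remains open.

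# A APPENDIX

The appendix constructs the loops, stacks them, and then proves the three results of Section 4. The *weight* of a linear combination is the sum of the absolute values of its coefficients. The map $\pi_{\le k}$ truncates Taylor series at the origin to degree $k$. We use three classical facts.

- **Borsuk–Ulam.** If $D<\dim\mathbb U$, a continuous map from a sphere about the origin of $\mathbb U$ to $\mathbb R^D$ identifies two antipodal points.
- **Bernstein.** A function holomorphic and bounded by one on a fixed complex neighbourhood of a real box is, on the box, within $Ce^{-cK}$ of a polynomial of degree at most $K$. The constants depend on the box and the neighbourhood.
- **Two constants.** Let $I\subset[-1,1]$ be a segment. If $f$ is holomorphic on $|\zeta|<2$, with $|f|\le1$ there and $|f|\le\beta\le1$ on $I$, then $|f|\le\beta^{c_I}$ on $|\zeta|\le1$, where $c_I>0$.

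## A.1 CUBIC LOOPS

**Lemma A.1.** *For integers $s\ge1$ and $0\le a\le s$, the monomial $v^ay^{s-a}$ is a real combination, of weight at most $C^s$, of the forms $v^i(y+jv)^{s-i}$ with $1\le j\le4$ and $0\le i\le s/4$.*

*Proof.* Put $\mu=\lfloor s/4\rfloor+1$, $P(t)=\prod_{j=1}^4(t-j)^\mu$ and $f(t)=(y+tv)^s$. Since $\deg P>s$, the residue theorem gives, for $|t|=5$,

$$f(t)=\sum_{j=1}^4\frac{P(t)}{2\pi\mathrm i}\oint_{|\zeta-j|=1/3}\frac{f(\zeta)\,d\zeta}{P(\zeta)(t-\zeta)} .$$

In the $j$-th integral, insert $f(\zeta)=\sum_i\binom si(\zeta-j)^iv^i(y+jv)^{s-i}$. Terms with $i\ge\mu$ have no pole and vanish. The other coefficients are at most $C^s$, because $|P(\zeta)|\ge3^{-4\mu}$, $|P(t)|\le9^{4\mu}$ and $|t-\zeta|\ge2/3$.

Extract the coefficient of $t^a$ by Cauchy's formula on $|t|=5$. Divide by $\binom sa$ and take real parts. ∎

For $0<\lambda\le1$, let $\Sigma_\lambda$ be the set of $8^n$ maps that act on each plane $(q_l,p_l)$ by one of the shears

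$$(q,p)\mapsto(q,\,p+j\lambda q^2),\qquad(q,p)\mapsto(q+j\lambda p^2,\,p),\qquad1\le j\le4 .$$

Each such map is $\Phi_h$ for a homogeneous cubic with $\|h\|\le2n\lambda$. The *width* of a monomial is the largest of its degrees in the $n$ planes. Put $\vartheta=31/32$.

**Lemma A.2** (Degree reduction). *Let $K\ge32$. A monomial $z^\alpha$ of width at most $K$ is a combination, of weight at most $(C/\lambda)^{nK}$, of functions $z^{\alpha'}\circ\phi$. Here $\phi\in\Sigma_\lambda$, the width of $z^{\alpha'}$ is at most $\vartheta K$, and $|\alpha'|_1\ge|\alpha|_1/2$.*

*Proof.* It suffices to treat one plane and multiply the resulting identities. Write the monomial as $x^{2a+e}y^b$, where $\{x,y\}=\{q,p\}$, $e\in\{0,1\}$ and $2a+e\ge b$. Then $s=a+b\le3K/4$.

If $s=0$, the monomial is invariant under $y\mapsto y+\lambda x^2$. Otherwise, Lemma A.1 with $v=\lambda x^2$ expresses it, with weight at most $C^s\lambda^{-a}$, through the functions

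$$x^{2i+e}(y+j\lambda x^2)^{s-i},\qquad i\le s/4 .$$

Each is a monomial of degree $s+i+e$ composed with a shear. This degree is at least half the original degree, and at most $\frac54s+1\le\frac{15}{16}K+1\le\vartheta K$. ∎

For $\mathbf a\in\mathbb R^d$, put $\ell_{\mathbf a}=\mathbf a\cdot z$ and $h_{\mathbf a}=\ell_{\mathbf a}^2\,\ell_{J^\top\mathbf a}/(\mathbf a\cdot\mathbf a)$, with $h_0=0$. Then $\|h_{\mathbf a}\|\le d^2|\mathbf a|$. Let $\Gamma=k^{-d-2}\{0,\dots,k\}^d$.

**Lemma A.3** (Short probes). *Let $3\le|\alpha|_1\le k$. Modulo terms of degree above $k$, the monomial $z^\alpha$ is a combination of the germs $\ell_{\mathbf a}^3\circ\Phi_{h_{\mathbf a}}$, $\mathbf a\in\Gamma$, of weight at most $4^{dk}k^{(d+2)|\alpha|_1}$.*

*Proof.* Along the flow of $h_{\mathbf a}$ we have $\dot\ell_{\mathbf a}=\ell_{\mathbf a}^2$. Hence $\ell_{\mathbf a}\circ\Phi_{h_{\mathbf a}}=\ell_{\mathbf a}/(1-\ell_{\mathbf a})$, and

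$$\pi_{\le k}\big(\ell_{\mathbf a}^3\circ\Phi_{h_{\mathbf a}}\big)=\sum_{i=3}^k\binom{i-1}2(\mathbf a\cdot z)^i .$$

This is a polynomial of degree $k$ in $\mathbf a$. Its $\mathbf a^\alpha$ coefficient is a positive integer multiple of $z^\alpha$.

Recover that coefficient by Lagrange interpolation in each variable. The Lagrange polynomials for the nodes $0,\dots,k$ have total coefficient norm at most $\sum_j(k+1)!/(j!(k-j)!)\le4^k$. Rescaling the nodes contributes the factor $k^{(d+2)|\alpha|_1}$. ∎

*Proof of Proposition 2.2.* We proceed in four steps, with $k$ large.

**The tree.** Let $Y_k$ be the span of the monomials with degree in $[k/2,k]$, and put $d_k=\dim Y_k\asymp k^d$. Let $H=O(\log\log k)$ be the least integer with $\vartheta^H\le1/\log k$. Set

$$\lambda_i=\frac{(2\cdot8^n)^{-i}}{216n}.$$

Form a tree of depth $H$ in which the edges below each vertex of depth $i-1$ are labelled by $\Sigma_{\lambda_i}$. A leaf represents the map $\psi=\phi_H\circ\cdots\circ\phi_1$ read along its path.

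Apply Lemma A.2 at level $i$ with $K=\vartheta^{i-1}k$. Each monomial of $Y_k$ becomes a combination of functions $z^\alpha\circ\psi$, of weight at most

$$\exp\Big(nk\sum_{i\ge1}\vartheta^{i-1}\log(C/\lambda_i)\Big)\le e^{Ck}.$$

The exponents satisfy $3\le2^{-H-1}k\le|\alpha|_1\le nk/\log k\le k$. Lemma A.3 therefore costs only a further factor $e^{Ck}$. Every $\psi$ fixes the origin, so composition with it preserves orders of vanishing. Thus, modulo degrees above $k$, each monomial of $Y_k$ is a combination of weight at most $e^{Ck}$ of the *probes*

$$f=\ell_{\mathbf a}^3\circ\Phi_{h_{\mathbf a}}\circ\psi,\qquad\mathbf a\in\Gamma .$$

**Selection.** Project the Taylor series of the probes to $Y_k$. Choose $d_k$ probes $f_\nu$ whose projections have the largest absolute determinant. By Cramer's rule, every projected probe is a combination of these with coefficients in $[-1,1]$.

Put $F_u=\sum_\nu u_\nu f_\nu$. The inverse of the map from $u$ to the projection of $F_u$ has $\ell^1$ operator norm at most $d_ke^{Ck}$. Cauchy's coefficient bound now gives

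$$\sup_{\Delta_1}|F_u|\ge e^{-Ck}|u|_1. \tag{1}$$

**The word.** Traverse the tree depth first. Apply $\phi$ when descending an edge labelled $\phi$, and $\phi^{-1}$ when ascending it. At each leaf, insert $\Phi_{-h_{\mathbf a}}\circ\Phi_{u_\nu\ell_{\mathbf a}^3}\circ\Phi_{h_{\mathbf a}}$ for every selected probe belonging to that leaf. Call the result $V_u$.

It has at most $3d_k+4\cdot8^{nH}\le Ck^d$ letters. The edges have strength at most $\sum_i4n8^{ni}\lambda_i\le1/54$. The insertions have strength $O(d_kk^{-d-1})\le1/54$. This proves item 1.

A homogeneous cubic satisfies $|X_h(z)|\le3\|h\||z|^2$. Hence all trajectories from $\Delta_2$ stay in $\Delta_3$, and $V_u(z)$ is jointly holomorphic and bounded. Also $|f_\nu|\le(3d|\mathbf a|)^3\le1$ on $\Delta_2$.

At $u=0$ the letters cancel. If only $u_\nu$ is nonzero, then $V_u=\chi^{-1}\circ\Phi_{u_\nu\ell_{\mathbf a}^3}\circ\chi$, where $\chi=\Phi_{h_{\mathbf a}}\circ\psi$ is symplectic. The derivative at zero is therefore $X_{f_\nu}$. This proves item 2.

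**Passing to a real cube.** For $u\ne0$, let $f=(F_u-\operatorname{mean}_{Q_0}F_u)/(2|u|_1)$. Then $|f|\le1$ on $\Delta_2$. Since $F_u(0)=0$, equation (1) gives $\sup_{\Delta_1}|f|\ge e^{-Ck}$.

The two-constants theorem, applied to one variable at a time, yields $\sup_{Q_0}|f|\ge e^{-C_{Q_0}k}$. By Cauchy's estimate, $f$ is $C$-Lipschitz on $Q$. Hence $\|f\|_{L^2(Q_0)}^2\ge c_{Q_0}(\sup_{Q_0}|f|)^{d+2}$, which proves item 3. ∎

## A.2 PHASE MIXING

*Proof of Proposition 3.1.* We enlarge $k_0$ as needed.

**Coordinates.** Let $\varphi^t$ be the flow of $\frac12(q_1^2+p_1^2)+\frac13q_1^3$. Its planar orbits around the origin are periodic for energies in $(0,1/6)$. Their period is analytic in the energy and tends to infinity at the saddle energy $1/6$. So there are arbitrarily small energies at which the frequency has nonzero derivative.

We obtain a small invariant annulus with real-analytic coordinates $(\theta,\xi)\in\mathbb T\times[\xi_0,\xi_1]$, where $\xi_1-\xi_0\le1$, in which the flow is $\theta\mapsto\theta+t\xi$. Let $\Omega\subset\{|z|\le1/(24d)\}$ be the product of this annulus with a cube in the remaining variables. Write its points as $(\theta,y)$, where $y=(\xi,\dots)$ ranges over a box $Y$ of dimension $d-1$.

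Use the inner product

$$\langle F,G\rangle_w=\int_Y\int_{\mathbb T}F\,\overline G\,w\,\frac{d\theta}{2\pi}\,dy,\qquad w=\big((\xi-\xi_0)(\xi_1-\xi)\big)^k .$$

On a fixed cube in the interior of $\Omega$ we have $w\ge e^{-Ck}$. Proposition 2.2 therefore gives $\|F_u\|_w\ge e^{-C_1k}|u|_1$ for real $u$. The Fourier coefficients $\hat F_u(j,y)$ in $\theta$ are holomorphic, and bounded by $|u|_1$, on a fixed complex neighbourhood of $Y$.

**Removing slow modes.** For $0<\gamma\le1$, let $\Pi$ delete the modes $|j|\le\gamma k$. Let $U$ be the space of real $u$ for which each $\hat F_u(j,\cdot)$ with $|j|\le\gamma k$ is $w$-orthogonal to the polynomials of degree at most $K=\lceil C_2k\rceil$.

For $u\in U$, Bernstein's theorem bounds the squared norm of these modes by $C(2k+1)e^{-2cK}|u|_1^2$. Choose $C_2$, independently of $\gamma$, so large that

$$\|\Pi F_u\|_w^2\ge\tfrac12e^{-2C_1k}|u|_1^2\qquad(u\in U). \tag{2}$$

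The space $U$ is defined by at most $2(2\gamma k+1)(K+1)^{d-1}$ real linear conditions. Fix $\gamma$ so small that $\dim U\ge d_k/2$ for large $k$.

**Decay of correlations.** For $u,v\in U$ and $t\ne0$,

$$\langle\Pi F_u\circ\varphi^t,\Pi F_v\rangle_w=\sum_{|j|>\gamma k}\int_Y\hat F_u(j,y)\,\hat F_v(-j,y)\,w\,e^{\mathrm ijt\xi}\,dy .$$

Integrate by parts $k$ times in $\xi$. The boundary terms vanish because of $w$. By Cauchy's estimate, the $k$-th derivative of the amplitude is at most $k!\,C^k|u|_1|v|_1$. Since $\sum_{|j|>\gamma k}(\gamma k/|j|)^k\le6$, we get

$$|\langle\Pi F_u\circ\varphi^t,\Pi F_v\rangle_w|\le(C_3/|t|)^k|u|_1|v|_1 .$$

Put $t_0=4C_3e^{2C_1}$. At $t=st_0$, with $s$ a nonzero integer, the factor $(C_3/|t|)^k$ is at most $e^{-2C_1k}/(16s^2)$.

For $\mathbf u=(u_1,\dots,u_B)\in\mathbb U:=U^B$, set $G_{\mathbf u}=\sum_bF_{u_b}\circ\varphi^{(b-1)t_0}$. The flow preserves the inner product and commutes with $\Pi$. Expanding the square and using (2), we obtain

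$$\|\Pi G_{\mathbf u}\|_w^2\ge\Big(\frac12-\frac{\pi^2}{48}\Big)e^{-2C_1k}\sum_b|u_b|_1^2\ge\frac{e^{-2C_1k}}{4B}|\mathbf u|_1^2 .$$

The projection $\Pi$ kills constants, and any two points of $\Omega$ are joined within $\Omega$ by a path of bounded length. Hence

$$\max_\Omega|X_{G_{\mathbf u}}|\ge e^{-C(B+k)}|\mathbf u|_1. \tag{3}$$

**The nonlinear maps.** Define

$$\Psi_{\mathbf u}=V_{u_B}\circ\varphi^{t_0}\circ\cdots\circ\varphi^{t_0}\circ V_{u_1}.$$

Item 1 follows from Proposition 2.2. At $\mathbf u=0$, the speed bound for cubics keeps trajectories from $\Omega$ in $\{|z|\le1/(12d)\}$. The total strength is $O(B)$. By Grönwall's inequality, they stay in $\{|z|\le1/(8d)\}$ for all complex $\mathbf u$ with $|\mathbf u|_1\le e^{-CB}$. This proves item 2.

Cauchy's estimate bounds the second derivative in $\mathbf u$ by $e^{CB}$ on the ball of half that radius. Since $\varphi^t$ is symplectic, the first derivative at zero is $\mathbf u\mapsto D\varphi^{(B-1)t_0}X_{G_{\mathbf u}}$. The inverse of this Jacobian has norm at most $e^{CB}$ on $\Omega$. For $|\mathbf u|_1,|\mathbf v|_1\le\rho$, equation (3) therefore gives

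$$\max_\Omega|\Psi_{\mathbf u}-\Psi_{\mathbf v}|\ge\big(e^{-C(B+k)}-\rho e^{CB}\big)|\mathbf u-\mathbf v|_1 .$$

Taking $C_*$ large proves item 3. ∎

## A.3 LOWER BOUND

*Proof of Theorem 4.1.* Choose $c_2$ small, then $c_1$ much smaller, and set

$$B=\max\{1,\lfloor c_1T\rfloor\},\qquad k=\big\lfloor c_2\min\{(M/B)^{1/d},\Lambda\}\big\rfloor .$$

**Bounded cases.** If $c_1T\ge1$, then $M/B$ and $\Lambda$ are both at least $1/c_1$, so $k\ge k_0$. Thus $k<k_0$ implies that $T$ and $\min\{M,T\Lambda^d\}$ are bounded. In that case $D\ge1$ suffices. For finite $S$, the translations to the points of $[-1,1]\times\{0\}$ force $|S|\ge1/\delta$, and $L\ge c\Lambda$.

**Placing the word.** Now assume $k\ge k_0$. Then $M\ge4$ and $M_0:=\lfloor M/4\rfloor\ge M/8$. In Proposition 3.1 we have

$$\dim\mathbb U\ge c\min\{M,T\Lambda^d\},\qquad\rho\ge e^{-C_*(c_1+2c_2)\Lambda}\ge e^{-\Lambda/30}.$$

The word $\Psi_{\mathbf u}$ needs at most $M(C_*c_2^d+1/27+C_*c_1)\le M_0$ steps. Place it in steps $M_0+1,\dots,2M_0$. Let $\sigma(\mathbf u)\in S$ be the combined summary of those steps.

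**Claim.** If $|\mathbf u-\mathbf v|_1\ge e^{-\Lambda/15}$, then $\sigma(\mathbf u)\ne\sigma(\mathbf v)$.

By Proposition 3.1, some $z\in\Omega$ has images $y=\Psi_{\mathbf u}(z)$ and $y'=\Psi_{\mathbf v}(z)$ with $|y-y'|\ge e^{-\Lambda/10}$. A run of $M_0$ steps realizes any single letter of norm at most $T/8$. Complete both dictionaries in the same way.

- In the first $M_0$ steps, translate $0$ to $z$. This linear Hamiltonian has norm $|z|_1\le1/8$.
- In the third run, translate by $-y$. The two trajectories arrive at $0$ and $y'-y$.
- In the fourth run, use the letter $\pm tq_lp_l$ with $t=\min\{T/8,\log(1/|y-y'|)\}$. Choose $l$ and the sign so that the largest coordinate of $y'-y$ expands.
- Set any remaining generators to zero.

Both trajectories stay in $Q$. Their final distance is at least

$$\min\{1,e^{T/8-\Lambda/10}\}\ge\delta^{1/10}>2\delta .$$

If $\sigma(\mathbf u)=\sigma(\mathbf v)$, associativity makes the two final summaries equal, and one readout errs by more than $\delta$. The same holds on the balanced tree when $M$ is a power of two, because the second quarter is a node of that tree. This proves the claim.

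For a continuous scan, $\sigma$ is continuous and separates antipodes on the sphere $|\mathbf u|_1=\rho$. The Borsuk–Ulam theorem gives $D\ge\dim\mathbb U$.

For finite $S$, volume comparison gives at least $e^{\Lambda\dim\mathbb U/30}$ points in the ball of radius $\rho$ that are $e^{-\Lambda/15}$-separated. They have distinct summaries. ∎

## A.4 ALGORITHM

*Proof of Theorem 4.2.* Writing $g_m$ into the $m$-th of $M$ slots, and combining by addition, gives an exact scan of dimension $CM$. It remains to achieve $CT\Lambda^d$.

**Estimates.** For a power series put $\|f\|_\rho=\sum_\alpha|f_\alpha|\rho^{|\alpha|_1}$. For maps, take the maximum over components. This norm is submultiplicative, and $\pi_{\le k}$ is a contraction. If $\|G\|_\rho,\|G'\|_\rho\le\rho'$, expansion in monomials gives

$$\|F\circ G\|_\rho\le\|F\|_{\rho'},\qquad\|F\circ G-F\circ G'\|_\rho\le\|F\|_{\rho'+1}\|G-G'\|_\rho. \tag{4}$$

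Let $W$ be a stretch of the walk of duration $\tau$. Solving its ODE in this Banach algebra gives $\|W-\mathrm{id}\|_\rho\le r(\rho+1)^{r-1}\tau$ whenever the right side is at most one.

Put $\kappa=r5^{r-1}$ and $\tau_0=\kappa^{-r}$. For $\tau\le\tau_0$ and $k\ge1$, the choices $\rho=4$ and $\rho=4\tau^{-1/r}$ give

$$\|W-\mathrm{id}\|_4\le\kappa\tau,\qquad\|W-\pi_{\le k}W\|_4\le\tau^{k/r}. \tag{5}$$

Let $h=\epsilon\sum g_m$, summed over the stretch. By (4) and the integral equation, both $W$ and $\Phi_h$ lie within $\kappa^2\tau^2/2$ of $\mathrm{id}+X_h$ in $\|\cdot\|_3$. Hence

$$\|W-\Phi_h\|_3\le\kappa^2\tau^2. \tag{6}$$

**Blocks.** We may assume $\epsilon\le\tau_0$, since otherwise $M\le CT$. Set $\delta_1=c\delta e^{-2\kappa T}$ with $c$ small.

Divide the steps into consecutive *cells* of $\max\{1,\lfloor\delta_1/\epsilon\rfloor\}$ steps. A complete cell has duration in $[\delta_1/2,\tau_0]$. A *block* is a dyadic interval of complete cells whose duration $\tau$ is at most $\tau_0$. Assign it the degree

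$$k(\tau)=\Big\lceil r\Big(2+\frac{\log(1/\delta_1)}{\log(1/\tau)}\Big)\Big\rceil ,$$

so that the truncation error in (5) is at most $\delta_1\tau^2$. For a cell $I$ with scaled sum $h$, and for a block $I$ with successive halves $I',I''$, define respectively

$$P_I=\pi_{\le k(\tau)}\Phi_h,\qquad P_I=\pi_{\le k(\tau)}(P_{I''}\circ P_{I'}). \tag{7}$$

**The operation.** An interval of steps splits uniquely into its maximal blocks and at most two partial cells. A state records:

- the two integer endpoints of an interval;
- a polynomial map of degree at most $k(\tau)$ for each maximal block;
- an element of $j\epsilon\mathcal B_r$ for each partial cell of $j$ steps.

The encoder $E_m$ records $\epsilon g_m$, converted by (7) if one step fills a cell. To combine states on consecutive intervals, add their sums in any shared cell. Convert that cell by (7) if it is complete, then repeatedly merge sibling blocks by (7). All other products equal one absorbing state.

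For three consecutive states, both bracketings give the same cell sums and evaluate the same dyadic subtrees above the supplied data. For any other triple, both give the absorbing state. Thus $\oplus$ is exactly associative. It is continuous for fixed endpoints, and different endpoints are separated by their integer coordinates. The encoders are continuous as well.

**Dimension.** A state has $O(T)$ blocks of the largest duration, each with $O(\Lambda^d)$ coefficients. It has at most two blocks of each smaller duration. If $\tau\asymp2^{-j}$, then $j\le C\Lambda$ and $k(\tau)\le C\Lambda/j$. Since $d\ge2$,

$$D\le CT\Lambda^d+C\sum_{j\ge1}(\Lambda/j)^d\le CT\Lambda^d .$$

**Accuracy.** Let $W_I$ be the true map of a block $I$ of duration $\tau$. We claim that

$$\|P_I-W_I\|_{3-2\kappa\tau}\le\beta_\tau\tau\quad\text{with}\quad\beta_\tau\le C\delta_1 .$$

For cells, (5) and (6) give $\beta_\tau=(1+\kappa^2)\delta_1$. Indeed, a cell with more than one step has $\tau\le\delta_1$, and a cell with one step has $W_I=\Phi_h$.

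Suppose two halves have duration $\tau$ and $\beta_\tau\le\kappa$. Then $\|P_{I'}\|_{3-4\kappa\tau}\le3-2\kappa\tau$. By (4) and (5), the error of their parent is at most

$$\beta_\tau\tau+(1+\kappa\tau)\beta_\tau\tau+4\delta_1\tau^2 .$$

So we may take $\beta_{2\tau}=(1+\kappa\tau)\beta_\tau+2\delta_1\tau$. The durations in this recursion sum to at most $\tau_0$. Hence $\beta_\tau\le C\delta_1\le\kappa$ at every level, which proves the claim.

The readout applies the stored block maps to $z_0$ in order and ignores the final partial cell. While the error is at most one, admissibility keeps the computed point in $\{|z|\le2\}$. Each block then multiplies the error by at most $1+\kappa\tau$ and adds at most $C\delta_1\tau$. The partial cell contributes at most $\kappa\delta_1$. The total error is at most $C\delta_1Te^{\kappa T}\le\delta$. ∎

## A.5 GENERALIZATION

*Proof of Proposition 4.3.* Constants may now depend on $T$.

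**Upper bounds.** By Grönwall's inequality, every $W\in\mathcal F_M$ extends holomorphically, with $|W|\le2$, to a complex neighbourhood of $Q'$ that does not depend on $M$ or $W$. By Bernstein's theorem, $W$ is within $\delta/2$ of a bounded polynomial map of degree $CL$. Covering a ball in this $O(L^d)$-dimensional space gives entropy at most $CL^{d+1}$.

Grönwall's inequality also shows that two members of $\mathcal F_M$ differ by at most $C\max_m\|g_m-g_m'\|$. This gives entropy at most $CML$.

The loss is bounded and Lipschitz in $W$, and $\int_0^1\log^{(d+1)/2}(2/\delta)\,d\delta$ is finite. Dudley's entropy integral therefore bounds the expected uniform gap by $C/\sqrt N$. The bounded-differences inequality gives item 2.

For item 3, estimate the coefficients of $W$ in an orthonormal polynomial basis, up to degree $C\log N$, by sample means. Each estimate has variance at most $C/N$, and the squared bias is at most $1/N$. The risk is $O(N^{-1}\log^dN)$.

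**Lower bounds.** If $k\ge k_0$ and $M\ge Ck^d$, the real loops $V_u$ belong to $\mathcal F_M$, because they move points of $Q'$ by at most $1/9$.

Consider the Hilbert norm $\|u\|_*=\|X_{F_u}\|_{L^2(Q')}$. Proposition 2.2 and Poincaré's inequality give $\|u\|_*\ge e^{-Ck}|u|_1$. For $|u|_1,|v|_1\le1/2$, Cauchy's estimate gives

$$|V_u-V_v-X_{F_{u-v}}|\le C\max\{|u|_1,|v|_1\}\,|u-v|_1\quad\text{on }Q'.$$

Thus $\mathcal F_M\subset L^2(Q')$ contains a copy of a Euclidean ball of dimension $d_k$ and radius $e^{-Ck}$, with distances changed by a factor of at most two.

For item 1, take $k=\lfloor c\min\{M^{1/d},L\}\rfloor$, so that the radius is at least $\sqrt\delta$. Volume comparison gives entropy at least $cd_kL$. If $k<k_0$ and $\delta$ is small, then $M$ is bounded, and translations already give entropy $cL$.

For item 3, take $k=\lfloor c\log N\rfloor$, so that the radius is at least $N^{-1/4}$. In the sub-ball of radius $s=c'\sqrt{d_k/N}$, choose $2^{d_k}$ points that are $s/2$-separated. The Kullback–Leibler divergences between their sampling laws are at most $8Ns^2=8c'^2d_k$.

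By Fano's inequality, any test among them errs with average probability at least $1-(8c'^2d_k+\log2)/(d_k\log2)$. This exceeds $1/2$ for small $c'$ and large $N$. The minimax risk is therefore at least $cs^2\asymp N^{-1}\log^dN$. ∎
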